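# Necessary and sufficient conditions for the rate of the strong representation with length-biased and right-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the almost sure order of the remainder in the i.i.d. representation of the product-limit estimator of Huang and Qin (2011). Shi, Chen and Zhou (2014) bounded it by $O(n^{-3/4}(\log n)^{3/4})$ under an integrability condition. For every regular rate polynomially faster than $n^{-1/2}$, we give a necessary and sufficient condition, involving only the lifetime distribution $F$, for the remainder to have that rate. The remainder is never $o(n^{-1}\log\log n)$. It is $O(n^{-1}\log\log n)$ if and only if $F(x)=O(x^2)$ and $\int_x^\infty t^{-2}dF(t)=O(\log\log(1/x))$ as $x\downarrow0$, which is weaker than the earlier condition.

## 1 Introduction

A prevalent cohort recruits subjects who already have a disease. When incidence is stationary, the chance of recruitment is proportional to the duration of the disease, and follow-up may end before failure. The resulting length-biased and right-censored (LBRC) data are a special case of left-truncated and right-censored data. They have an extra symmetry: the time from onset to recruitment and the time from recruitment to failure have the same distribution.

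For an unspecified truncation law, the standard estimator is the product-limit estimator of Tsai, Jewell and Wang (1987), or TJW estimator. A strong representation writes its error as an i.i.d. average plus an almost surely small remainder. Such representations were obtained by Lo and Singh (1986) under censoring, by Stute (1993) under truncation, and by Gijbels and Wang (1993) under both. Zhou and Yip (1999) reached the order $n^{-1}\log\log n$ for the TJW estimator under an integrability condition at the left endpoint.

Huang and Qin (2011) used the symmetry of LBRC data to modify the TJW estimator. Shi, Chen and Zhou (2014) proved a strong representation for the modified estimator with remainder $O(n^{-3/4}(\log n)^{3/4})$, and raised the question of improving the rate. Their condition (A3) amounts to $\int t^{-2}dF(t)<\infty$, which excludes exponential lifetimes. Fan, Zhao, Wan and Zhou (2020) later gave a strong representation for a related composite estimator. To our knowledge, this literature provides only upper bounds under sufficient conditions.

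We prove a two-sided criterion for the Huang–Qin estimator, with no integrability assumption at the origin. It has three main consequences.

- Under (A3), the exact order of the remainder is $n^{-1}\log\log n$. We identify all distributions for which this order holds.
- The rate of Shi, Chen and Zhou holds if and only if $\int_0^{1/2}\{t\log(1/t)\}^{-1}dF(t)<\infty$.
- For exponential lifetimes that rate fails, but the remainder is $o(n^{-3/4}(\log n)^\beta)$ for every $\beta>3/4$.

Several ideas come from the theory of canonical U-statistics. The roles of an operator norm and a truncated second moment are those found by Giné, Kwapień, Latała and Zinn (2001) and Giné, Latała and Zinn (2000). The decoupling arguments are standard; see de la Peña and Giné (1999). Describing an upper limit by the critical constant of a series is as in Einmahl and Li (2005). The work specific to this estimator is to reduce the remainder to a U-process under a condition that is itself necessary, and to bound the norms of the kernels from both sides.

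Section 2 gives the notation and derives the main results from the lemmas proved in Section 3.

## 2 Notation and Main Results

Let $F$ be a continuous distribution function on $(0,\infty)$ with finite mean $\mu$. Put $S=1-F$ and $\Lambda=-\log S$. Under stationary incidence, the truncation time $A$ and lifetime $T$ of a sampled subject have joint law
$$\mu^{-1}I(0<a<t)\,da\,dF(t).\tag{2.1}$$
Thus $A$ and $V=T-A$ share the density $S/\mu$; their survival function is denoted by $S_A$. The residual censoring time $C$ is independent of $(A,T)$ and has an arbitrary law on $(0,\infty]$.

We observe independent copies $X_1,X_2,\dots$ of $X=(A,\tilde V,\Delta)$, where $\tilde V=\min(V,C)$ and $\Delta=I(V\le C)$. Put $Y=A+\tilde V$ and
$$N(t)=P(\Delta=1,Y\le t),\qquad R(t)=P(Y\ge t)-S_A(t),$$
$$Q(t)=E\{I(A\le t)+\Delta I(\tilde V\le t)\},\qquad K(t)=E\{I(A\ge t)+I(\tilde V\ge t)\}.$$
With $w(t)=\int_0^tP(C\ge s)\,ds$, formula (2.1) gives
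$$R=Sw/\mu,\qquad dN=w\,dF/\mu,\qquad dN/R=d\Lambda,\qquad dQ/K=-d\log S_A.\tag{2.2}$$

Let $\bar N,\tilde Q,\tilde K$ be the empirical versions of $N,Q,K$. The Huang–Qin estimators are defined by
$$\tilde S_A(t)=\prod_{u\le t}\Big\{1-\frac{d\tilde Q(u)}{\tilde K(u)}\Big\},\qquad \tilde R(t)=\frac1n\sum_{i=1}^nI(Y_i\ge t)-\tilde S_A(t),$$
$$\tilde\Lambda(t)=\int_0^t\frac{d\bar N}{\tilde R},\qquad 1-\tilde F_n(t)=\prod_{u\le t}\{1-d\tilde\Lambda(u)\}.$$
A jump with zero denominator is taken to be zero. Integrals $\int_s^t$ are over $(s,t]$ and vanish if $t\le s$.

For any function $\xi$, write $\bar\xi(t)=n^{-1}\sum_{i\le n}\xi(t,X_i)$. Define the centred functions
$$\phi(t,X)=\int_0^t\frac{I(A\ge u)+I(\tilde V\ge u)}{K^2(u)}\,dQ(u)-\frac{I(A\le t)}{K(A)}-\frac{\Delta I(\tilde V\le t)}{K(\tilde V)},$$
$$\rho(t,X)=I(Y\ge t)-P(Y\ge t)-S_A(t)\phi(t,X),$$
$$\psi(t,X)=\int_0^t\frac{R(u)+\rho(u,X)}{R^2(u)}\,dN(u)-\frac{\Delta I(Y\le t)}{R(Y)}.$$
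Here $\psi(t,X_i)$ equals $\psi_{1i}(t)+\psi_{2i}(t)$ of Shi, Chen and Zhou. The remainders are defined by
$$\tilde\Lambda-\Lambda=-\bar\psi+R_{n1},\qquad \tilde F_n-F=-S\bar\psi+R_{n2}.\tag{2.3}$$
Their Theorem 2.2 is printed with the opposite sign in the linear term. The sign in (2.3) is the one consistent with their Theorem 2.1.

Fix $b$ with $0<F(b)<1$, and let $\|\cdot\|$ be the supremum norm on $[0,b]$. The letter $M$ denotes positive finite constants that depend only on $F$, $b$ and the law of $C$. We consider positive rates $r_n$ satisfying the following condition.

**(R)** $nr_n\to\infty$, and for some $\gamma>1/2$ and all large $n$, $nr_n$ is nondecreasing and $n^\gamma r_n$ is nonincreasing.

Set
$$x_n=n^{-1}r_n^{-2/3},\qquad \sigma^2(x)=\int_x^\infty t^{-2}dF(t),\qquad \kappa(x)=\sup_{t>x}\frac{\sqrt{F(t)-F(x)}}{t},$$
$$p_n(c)=\min\Big\{\Big(\frac{cnr_n}{\sigma(x_n)}\Big)^2,\ \frac{cnr_n}{\kappa(x_n)}\Big\}.$$
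The denominators are positive for large $n$. Let $c_0\in[0,\infty]$ be the infimum of those $c>0$ for which both
$$\sum_n x_nF(x_n)<\infty\tag{2.4}$$
and
$$\sum_n n^{-1}e^{-p_n(c)}<\infty\tag{2.5}$$
hold, with $\inf\emptyset=\infty$.

**Theorem 2.1.** *Under (R),*
$$M^{-1}c_0\le\limsup_{n\to\infty}\frac{\|R_{n1}\|}{r_n}\le Mc_0\quad a.s.$$
*Hence $\|R_{n1}\|=O(r_n)$ a.s. if and only if (2.4) holds and (2.5) holds for some $c>0$. Likewise, $\|R_{n1}\|=o(r_n)$ a.s. if and only if (2.4) holds and (2.5) holds for all $c>0$.*

**Remark 1.** The criterion involves neither $b$ nor the censoring law. Condition (2.4) concerns the smallest uncensored observation: one located at $x$ gives the remainder a jump of typical size $(nx)^{-3/2}$, which equals $r_n$ at $x=x_n$. Condition (2.5) concerns the combined effect of all the others.

The proofs work on blocks $m\le n\le3m$, with the abbreviations
$$m=3^k,\quad \varepsilon=x_m,\quad r=r_m,\quad \ell=mr,\quad \sigma=\sigma(\varepsilon),\quad\kappa=\kappa(\varepsilon).$$
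On such a block, $r/3\le r_n\le r$. For a kernel $H$, put $U_n(H)=\sum_{i\ne i'\le n}H(X_i,X_{i'})$. The kernels $H_{1t},H_{2t}$ and the functions $\lambda_t$ used below are defined in (3.8).

**Proof of Theorem 2.1.** By the Hewitt–Savage law, the upper limit is a.s. a constant $L_1\in[0,\infty]$. If (2.4) fails, then $c_0=\infty$, and $L_1=\infty$ by Lemma 3.4.

Assume (2.4). Lemma 3.5 gives, uniformly on the block and in $t\le b$,
$$R_{n1}(t)=n^{-2}U_n(H_{1t})+o(r)\quad a.s.\tag{2.6}$$
By monotonicity, $p_{3m}(c/3)\le p_n(c)\le p_m(3c)$ on the block. Thus (2.5) at $c$ implies $\sum_ke^{-p_m(3c)}<\infty$. Conversely, $\sum_ke^{-p_m(c)}<\infty$ implies (2.5) at $3c$.

Let $c>c_0$ and apply Lemma 3.8 with $p=\min\{k,p_m(3c)\}$. Since $\sigma\sqrt p+\kappa p\le6c\ell$, (2.6) yields $L_1\le Mc$.

Now let $L_1<L<\infty$. By (2.6), a.s. $\sup_t|U_n(H_{1t})|\le10Lm\ell$ on all late blocks. Lemma 3.9 then gives $c_0\le ML$. ∎

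**Theorem 2.2.** *Under (R), all the conclusions of Theorem 2.1 hold for $R_{n2}$.*

**Proof of Theorem 2.2.** By Lemma 3.4 we may assume (2.4). Lemma 3.8 with $p=k$, Lemma 3.1(c) and (2.6) give
$$\|R_{n1}\|+\sup_t\bar\lambda_t^2=O(kr)\quad a.s.$$
Lemma 3.5 therefore gives $\tilde\Lambda(t)-\Lambda(t)=\bar\lambda_t+O(r^{2/3})$ and $\log(1-\tilde F_n)=-\tilde\Lambda+o(r)$. Consequently
$$\tilde F_n-F=S\{1-e^{-(\tilde\Lambda-\Lambda)}\}+o(r).$$
Expand the exponential to second order. As $r$ decreases geometrically in $k$, we obtain
$$R_{n2}(t)=S(t)\{R_{n1}(t)-\tfrac12\bar\lambda_t^2\}+o(r)=n^{-2}U_n(H_{2t})+o(r),$$
where the second equality uses Lemma 3.5. As in the preceding proof, the first expression and Lemma 3.8 give the upper bound. The second expression and Lemma 3.9 give the lower bound. ∎

In the corollaries, $j$ is either 1 or 2.

**Corollary 2.1.** *Almost surely, $\limsup_n n\|R_{nj}\|/\log\log n>0$. This upper limit is finite if and only if*
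$$F(x)=O(x^2)\quad\text{and}\quad \int_x^\infty t^{-2}dF(t)=O\Big(\log\log\frac1x\Big),\qquad x\downarrow0.\tag{2.7}$$

**Proof of Corollary 2.1.** Take $r_n=n^{-1}\log\log n$, so that $x_n=n^{-1/3}(\log\log n)^{-2/3}$.

Suppose (2.5) holds. Then $\sum n^{-1}(\log n)^{-c/\kappa(x_n)}<\infty$, which forces
$$c\ge\kappa(0+)=\sup_{t>0}\sqrt{F(t)}/t>0.$$
This proves $c_0>0$ and the necessity of the first condition. Also, the part of (2.5) with indices between $n$ and $n^2$ tends to zero, so
$$(\log n)\exp\{-c^2(\log\log n^2)^2/\sigma^2(x_n)\}\to0.$$
Hence $\sigma^2(x_n)=O(\log\log n)$, which gives the second condition.

Conversely, (2.7) implies (2.5) for large $c$. By Lemma 3.1(b), (2.4) means that $t^{-2}\{\log\log(1/t)\}^{-2}$ is $F$-integrable near zero. By (2.7), the set where $2^i\le\log\log(1/t)<2^{i+1}$ contributes $O(2^{-i})$ to this integral. ∎

**Remark 2.** Condition (A3) of Shi, Chen and Zhou is $\int_0^bR^{-3}dN<\infty$. By (2.2) it is equivalent to $\int t^{-2}dF<\infty$, so it implies (2.7). A density proportional to $t/\log(1/t)$ near zero satisfies (2.7) but not (A3).

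**Corollary 2.2.** *Let $r_n=n^{-\gamma}(\log n)^\beta$, where $1/2<\gamma<1$ and $\beta\in\mathbb R$. Then $\limsup_n\|R_{nj}\|/r_n$ is a.s. zero or a.s. infinite according as*
$$\int_0^{1/2}\{t^\gamma\log^\beta(1/t)\}^{-2/(3-2\gamma)}\,dF(t)$$
*is finite or infinite.*

**Proof of Corollary 2.2.** As $t\downarrow0$, the number $\nu(t)=\#\{n:x_n\ge t\}$ has exact order $\{t^3\log^{2\beta}(1/t)\}^{-1/(3-2\gamma)}$. By Lemma 3.1(b), finiteness of the integral is therefore equivalent to (2.4).

The sequence $x_n^3$ is regularly varying with index less than $-1$. Thus (2.4) implies
$$\sum_n\frac{\sigma^2(x_n)}{n(nr_n)^2}=\int t^{-2}\sum_{n>\nu(t)}x_n^3\,dF(t)=O\Big(\int t\{\nu(t)+1\}\,dF(t)\Big)<\infty.$$
Since $e^{-\min(s^2,s)}\le2s^{-2}$, condition (2.5) holds for all $c>0$. ∎

The next corollary applies to gamma and Weibull laws with shape parameter $\alpha>1/2$.

**Corollary 2.3.** *Suppose $F(t)/t^\alpha$ is bounded away from zero and infinity near $0$. If $\alpha>2$, then (2.7) holds. If $1/2<\alpha\le2$, then almost surely*
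$$\limsup_{n\to\infty}\frac{n^{3\alpha/(2+2\alpha)}}{(\log n)^\beta}\|R_{nj}\|=\begin{cases}0,&\beta>3/(2+2\alpha),\\ \infty,&\beta=3/(2+2\alpha).\end{cases}$$

**Proof of Corollary 2.3.** The case $\alpha>2$ is immediate, and $\alpha<2$ follows from Corollary 2.2. For $\alpha=2$, the terms of (2.4) have order $n^{-1}(\log n)^{-2\beta}$. Moreover $\kappa(x_n)=O(1)$ and $\sigma^2(x_n)=O(\log n)$, so (2.5) holds for all $c$ when $\beta>1/2$. ∎

## 3 Lemmas and their proofs

After changing finitely many $r_n$, we assume that the monotonicity in (R) holds for all $n$. We use the following conventions.

- The symbol $\asymp$ denotes two-sided bounds with constants $M$.
- Constants in $O(\cdot)$ may also depend on the sequence $(r_n)$ and on the sample path. All $O$ and $o$ terms are uniform in $t,u$ and over the block.
- We write $\xi_n\prec a_n$, or $\xi_n=O_\prec(a_n)$, if for every $\eta>0$, a.s. $|\xi_n|\le n^\eta a_n$ for all large $n$, uniformly in the argument.
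- A prime on an observation denotes an independent copy.
- A kernel is *canonical* if integrating out any one argument gives zero.

The function $w$ is concave, with $w(t)\le t$ and $w(b)>0$. Hence, on $(0,b]$,
$$R(u)\asymp u,\qquad dN(u)\asymp u\,dF(u),\qquad S_A(u)\asymp K(u)\asymp1,\qquad Q(u)\le Mu.\tag{3.1}$$
Decompose $\rho(u,X)=\rho^+(u,X)-I(Y<u)+\rho^0(u,X)$, where
$$\rho^+(u,X)=S_A(u)\Big\{\frac{I(A\le u)}{K(A)}+\frac{\Delta I(\tilde V\le u)}{K(\tilde V)}\Big\}.\tag{3.2}$$
Then $|\rho^0(u,X)|\le Mu$, and $\rho^0$ is continuous in $(A,\tilde V)$.

Let $Z=\min(A,\tilde V)$ if $\Delta=1$, and $Z=A$ otherwise. Then
$$|\rho(u,X)|\le M\{u+I(Z\le u)\},\qquad P(Z\le u)\le Mu,\qquad E|\rho(u,X)|^i\le Mu\quad(i=1,2,3).\tag{3.3}$$
Fix $b_0\in(0,b]$ with $P(C>b_0)>0$. For $u\le b_0$,
$$P(A\le u,Y>b_0)\ge P(A\le u,T>b_0,C>b_0)\ge u/M.\tag{3.4}$$

The block quantities satisfy
$$(m\varepsilon)^{-1}=r^{2/3},\qquad (m\varepsilon^2)^{-1}=\ell r^{1/3},\qquad m\ell=m^{1/2}\varepsilon^{-3/2},\qquad r=O(m^{-1/2}).\tag{3.5}$$
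Finally, put
$$\tau=\int_\varepsilon^\infty u^{-1}dF(u),\qquad \theta_k=m\int_0^\infty\min\{(\varepsilon/u)^{3/2},(\varepsilon/u)^{10/3}\}\,u\,dF(u).$$
We always take $k$ so large that $\varepsilon<b_0$ and $\tau\ge1/M$.

**Lemma 3.1.** *Let $\nu(u)=\#\{n:x_n\ge u\}$.*

*(a) We have $\tau\le2\kappa\le2\sigma$. If $\kappa\to\infty$, then $\tau=o(\kappa)$.*

*(b) Condition (2.4) is equivalent to $\int u\nu(u)\,dF(u)<\infty$. If it fails, then $\sum_nN(\eta x_n)=\infty$ for every $\eta>0$.*

*(c) Under (2.4), $\sum_k\theta_k<\infty$, and*
$$F(\varepsilon)=O(r^{2/3}),\qquad \kappa=O(\ell),\qquad\sigma=O(\sqrt k\,\ell),\qquad\tau=o(\ell).$$
*Moreover $\int_\varepsilon^su^{-1}dF=O(\ell s^{1/4})$, uniformly in $s>\varepsilon$.*

**Proof of Lemma 3.1.** (a) Clearly $\kappa\le\sigma$. Also
$$\tau=\int_\varepsilon^\infty\frac{F(t)-F(\varepsilon)}{t^2}\,dt\le\kappa\int_0^\infty\min\{1,F(s/\kappa)s^{-2}\}\,ds.$$
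The last integral is at most 2, and tends to zero if $\kappa\to\infty$.

(b) With $a=1-2\gamma/3<2/3$, condition (R) gives
$$(n/i)^{1/3}\le x_i/x_n\le(n/i)^a,\qquad i\le n.\tag{3.6}$$
For $u\le x_1$ and $\nu=\nu(u)$, it follows that $u\le x_\nu\le2u$ and $u\nu\le\sum_{n\le\nu}x_n\le6u\nu$. Integrating against $F$ proves the equivalence.

If (2.4) fails, then $\sum_nN(x_n)=\infty$ by (3.1). For an integer $i\ge\eta^{-3}$ we have $x_{in}\le\eta x_n$, and $\sum_nN(x_{in})=\infty$ by monotonicity.

(c) Let $u\le x_1$. By (3.6),
$$m(x_m/u)^{3/2}\le M\nu(m/\nu)^{1-3a/2}\quad(m\le\nu),\qquad m(x_m/u)^{10/3}\le M\nu(\nu/m)^{1/9}\quad(m>\nu).$$
Summed over $m=3^k$, these terms give $O(\nu)$. For $u>x_1$, we have $\sum_km(x_m/u)^{10/3}\le\sum_km^{-1/9}<\infty$. Part (b) and $\mu<\infty$ now give $\sum_k\theta_k<\infty$.

The terms of (2.4) are nonincreasing, so $F(x_n)=O(1/(nx_n))$. Here
$$1/(nx_n)=r_n^{2/3}=(nr_n)^2x_n^2=O(x_n^{1/2}).$$
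This proves the bound on $F(\varepsilon)$. Since $x_n\le2x_{n+1}$, it also gives
$$F(u)=O(\min\{\ell^2u^2,u^{1/2}\})=O(\ell u^{5/4}),\qquad u\ge\varepsilon.$$
The bound on $\kappa$ follows, and integration by parts gives those on $\sigma$ and $\int_\varepsilon^su^{-1}dF$. Finally, $\kappa$ is either bounded or tends to infinity. In both cases (a) gives $\tau=o(\ell)$. ∎

**Lemma 3.2.** *Let $\xi(u,X)$ be nonnegative, bounded and nondecreasing in $u\in[0,b]$, with continuous mean $G$ and $G(0)=0$.*

*(a) We have $\bar\xi-G\prec\sqrt{G/n}+1/n$. In particular, $\bar\xi\le2G+O_\prec(1/n)$.*

*(b) Suppose also that $\xi$ is right-continuous. For $d\in\{1,2\}$, let*
$$V_n(u)=n^{-d}\sum_{i_1,\dots,i_d\le n}v(u,X_{i_1},\dots,X_{i_d}),$$
*where $v$ is bounded and is canonical for each $u$. If $V_n\prec n^{-d/2}$ and the $f_n$ are nonrandom functions with $|f_n|\le1$, then*
$$\int_0^tf_nV_n\,d(\bar\xi-G)\prec n^{-(d+1)/2}.$$

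**Proof of Lemma 3.2.** Choose a grid of $O(n)$ points whose successive $G$-increments are at most $1/n$. Bernstein's inequality and the Borel–Cantelli lemma prove (a) on the grid, and monotonicity extends it to $[0,b]$. The same tools show that the increments of $\bar\xi$ between grid points are $O_\prec(1/n)$.

For fixed $t$, the integral in (b) is the average, over all $(d+1)$-tuples of observations, of a bounded canonical kernel. In its moment of even order $2l$, a term vanishes unless every index occurs at least twice. That moment is therefore $O(n^{-(d+1)l})$. Markov's inequality with large $l$ proves (b) on the grid. Between grid points the integral changes by $O_\prec(n^{-d/2-1})$. ∎

Applying (a) to $I(Y<u)$ and to the two monotone parts of $\phi$ gives
$$|\bar\phi(u)|+|\bar\rho(u)|\prec\sqrt{u/n}+1/n.\tag{3.7}$$

**Lemma 3.3.** *Let $D_n=\tilde R-R-\bar\rho$. There is a bounded kernel $e(u,x,x')$, canonical for each $u$, such that, with $\bar e(u)=n^{-2}\sum_{i,i'\le n}e(u,X_i,X_{i'})$, almost surely on $[0,b]$,*
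$$D_n=\bar e+O(1/n),\qquad \bar e\prec1/n,\qquad nD_n(u)=o(1+\sqrt{nu}).$$

**Proof of Lemma 3.3.** Put $\alpha_n=\tilde K-K$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\alpha_n\prec n^{-1/2}$. All jumps of $\tilde Q$ equal $1/n$ a.s., so
$$\log(\tilde S_A/S_A)=\bar\phi-B_n+O(\tilde Q/n),$$
where
$$B_n(u)=\int_0^u(\tilde K^{-1}-K^{-1})\,d\tilde Q+\int_0^u\alpha_nK^{-2}dQ.$$
Expand $\tilde K^{-1}$ to second order and use Lemma 3.2(b). This gives $B_n=B_n^*+O_\prec(n^{-3/2})$, with
$$B_n^*(u)=\int_0^u\alpha_n^2K^{-3}dQ-\int_0^u\alpha_nK^{-2}d(\tilde Q-Q)\prec1/n.$$
Since $D_n=-(\tilde S_A-S_A-S_A\bar\phi)$, the first two claims hold with $\bar e=S_A(B_n^*-\bar\phi^2/2)$. This expression is a double average of a bounded canonical kernel.

For $u\ge n^{-3/4}$, the third claim follows from $D_n\prec1/n$. For $u\le n^{-3/4}$ we have $Q+\tilde Q\prec n^{-3/4}$. The definitions then give $\bar\phi\prec n^{-3/4}$ and $B_n\prec n^{-5/4}$, whence $D_n\prec n^{-5/4}$. ∎

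**Lemma 3.4.** *If (2.4) fails, then $\limsup_n\|R_{nj}\|/r_n=\infty$ a.s. for $j=1,2$.*

**Proof of Lemma 3.4.** Let $\mathcal G$ be generated by all the indicators $I(Y_i\le b_0)$ and by those $X_i$ for which $Y_i\le b_0$. Let $y_n$ be the smallest uncensored $Y_i\le b_0$ with $i\le n$, or $\infty$ if there is none. The whole sequence $(y_n)$ is $\mathcal G$-measurable.

Lemma 3.1(b) and the second Borel–Cantelli lemma give $\liminf y_n/x_n=0$ a.s. For each $L$,
$$P(ny_n\le L)\le nN(L/n)\le MLF(L/n)\to0,$$
so $\limsup ny_n=\infty$ a.s.

It follows that, for every integer $L$, infinitely many $n$ satisfy $L\le ny_n\le nx_n/L$. To see this, take a large $n$ with $y_n\le x_n/L$. If $ny_n<L$, the first later $n'$ with $n'y_{n'}\ge L$ satisfies $n'y_{n'}\le2L\le n'x_{n'}/L$. Hence there is a $\mathcal G$-measurable subsequence along which
$$ny_n\to\infty,\qquad y_n/x_n\to0.$$
We work along this subsequence.

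Put $z_n=nR(y_n)/S(y_n)^{j-1}$, so that $z_n\asymp ny_n$. Both estimators vanish before $y_n$. Therefore the jump of $R_{nj}$ at $y_n$ is $\{n\tilde R(y_n)\}^{-1}-z_n^{-1}$.

On the event $\Omega_0=\{\|R_{nj}\|=O(r_n)\}$, this jump is $O((nx_n)^{-3/2})=o(z_n^{-3/2})$. This forces $n\tilde R(y_n)-z_n=o(\sqrt{z_n})$. By Lemma 3.3, on $\Omega_0$,
$$n\bar\rho(y_n)-\{z_n-nR(y_n)\}=o(\sqrt{ny_n}).$$

Given $\mathcal G$, the observations with $Y_i>b_0$ are i.i.d., and eventually at least $n/M$ of the first $n$ observations are of this kind. By (3.2)–(3.4), $\operatorname{Var}\{\rho(u,X)\mid Y>b_0\}\ge u/M$ for small $u$. Since $\rho$ is bounded, the Berry–Esseen theorem gives
$$\sup_zP\big(|n\bar\rho(y_n)-z|\le\eta\sqrt{ny_n}\,\big|\,\mathcal G\big)\le M\eta+M(ny_n)^{-1/2}.$$
Fatou's lemma yields $P(\Omega_0\mid\mathcal G)\le M\eta$ for every $\eta>0$. ∎

We now define the kernels, which depend on the block through $\varepsilon$. Write $(f\otimes f)(X,X')=f(X)f(X')$, and set
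$$\begin{aligned}
g_t(X,X')&=\Delta I(\varepsilon<Y\le t)R^{-2}(Y)\rho(Y,X'),\\
h_t(X,X')&=g_t(X,X')-\int_\varepsilon^t\rho(u,X')R^{-2}dN,\\
v_t(X,X')&=\int_\varepsilon^t\{\rho(u,X)\rho(u,X')R^{-3}-e(u,X,X')R^{-2}\}\,dN,\\
\lambda_t(X)&=\psi(t\wedge\varepsilon,X)-\psi(t,X),\\
H_{1t}&=v_t-h_t,\qquad H_{2t}=S(t)\{H_{1t}-\tfrac12\lambda_t\otimes\lambda_t\}.
\end{aligned}\tag{3.8}$$
The kernels $h_t,v_t,H_{jt}$ are bounded and canonical. By (3.1) and the Cauchy–Schwarz inequality,
$$|H_{1t}(X,X)|+\lambda_t^2(X)\le M\Big\{\frac{\Delta I(\varepsilon<Y\le b)}{Y^2}+\tau+\int_\varepsilon^b\frac{\rho^2(u,X)}{u^2}\,dF(u)\Big\}.\tag{3.9}$$

**Lemma 3.5.** *Under (2.4), almost surely,*
$$R_{n1}(t)=n^{-2}U_n(H_{1t})+o(r),\qquad \bar\lambda_t^2=n^{-2}U_n(\lambda_t\otimes\lambda_t)+o(r),$$
*and $-\bar\psi(t)=\bar\lambda_t+O(r^{2/3})$. The squared jumps of $\tilde\Lambda$ on $[0,b]$ sum to $o(r)$.*

**Proof of Lemma 3.5.** The definitions give
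$$R_{n1}(t)=\int_0^t(\tilde R^{-1}-R^{-1})\,d\bar N+\int_0^t\bar\rho R^{-2}dN.$$

*The interval $(0,\varepsilon]$.* Since $3mN(\varepsilon)\le M\theta_k$ is summable, $\bar N(\varepsilon)=0$ on all late blocks. By Doob's inequality and (3.3),
$$E\int_0^\varepsilon\max_{m\le n\le3m}|\bar\rho|\,R^{-2}dN\le Mm^{-1/2}\int_0^\varepsilon u^{-1/2}dF\le Mr\theta_k.$$
This interval therefore contributes $o(r)$ to $R_{n1}$, almost surely. Together with $\Lambda(\varepsilon)=O(r^{2/3})$, the same estimates prove the claim about $\bar\psi$.

*The interval $(\varepsilon,b]$.* Integration by parts, Lemma 3.2(a) and $N(\varepsilon)=O(1/m)$ give, for $s\le b$,
$$\int_\varepsilon^su^{-2}d\bar N\le M\int_\varepsilon^su^{-1}dF+O_\prec\Big(\frac1{m\varepsilon^2}\Big)\le M\int_\varepsilon^su^{-1}dF+O(\ell r^{1/4}).\tag{3.10}$$
In particular, $n^{-1}\int_\varepsilon^bu^{-2}d\bar N=o(r)$.

For $u>\varepsilon$ we have $(nu)^{-1/2}=O(n^{-1/6})$. Thus (3.7) and Lemma 3.3 show that $\tilde R/R\to1$ uniformly there. With (3.10), this proves the claim about squared jumps. They also show that
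$$\tilde R^{-1}-R^{-1}=-\bar\rho R^{-2}+W_n+O(n^{-1}u^{-2}),\qquad W_n=\bar\rho^2R^{-3}-\bar eR^{-2}\prec n^{-1}u^{-2}.$$
By (3.10), the error term integrates against $\bar N$ to $o(r)$.

Split $\int_\varepsilon^tW_n\,d(\bar N-N)$ at $s=n^{-1/10}$. By (3.10) and Lemma 3.1(c), the part below $s$ is $O_\prec(r(s^{1/4}+r^{1/4}))=o(r)$. By Lemma 3.2(b), the part above $s$ is $O_\prec(s^{-3}n^{-3/2})=o(r)$. Hence
$$R_{n1}(t)=-\int_\varepsilon^t\bar\rho R^{-2}d(\bar N-N)+\int_\varepsilon^tW_n\,dN+o(r)=n^{-2}\sum_{i,i'\le n}H_{1t}(X_i,X_{i'})+o(r).$$

*The diagonal.* Eventually, for all $u\in(\varepsilon,b]$,
$$n^{-1}\sum_i\rho^2(u,X_i)\le M\{u^2+\tilde Q(u)\}\le Mu.$$
By (3.10), the sample mean of the right side of (3.9) is then $o(\ell)$. So the diagonal terms of both double averages total $o(r)$. ∎

For a kernel $h(X,X')$, let $\|h\|_2$ be its $L^2$ norm and $\|h\|_{\rm op}$ the norm of the associated operator on $L^2$. Put
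$$\mathcal E(h)=m^2E|h|^3+m^{5/2}\Big\{E\big(E[h^2|X]\big)^{3/2}+E\big(E[h^2|X']\big)^{3/2}\Big\}.$$
Then $\mathcal E^{1/3}$ is a norm, unchanged by transposing the kernel. Let $\hat H_{jt}(X,X')=H_{jt}(X,X')+H_{jt}(X',X)$.

**Lemma 3.6.** *Let $j=1$ or $2$, and let $k$ be large.*

*(a) $\|g_b\|_2\le M\sigma$ and $\|g_b\|_{\rm op}\le M\kappa$.*

*(b) $\sup_{t\le b}\|\hat H_{jt}\|_2\ge\sigma/M$ and $\sup_{t\le b}\|\hat H_{jt}\|_{\rm op}\ge\kappa/M$.*

*(c) Under (2.4), $\sum_k(m\ell)^{-3}\sup_{t\le b}\{\mathcal E(g_t)+\mathcal E(\hat H_{jt})\}<\infty$.*

**Proof of Lemma 3.6.** (a) The first bound follows from (3.1) and (3.3). For the second, use the envelope of $\rho$ in (3.3). The term $Mu$ gives a kernel of $L^2$ norm at most $M\sqrt\tau\le M\kappa$.

The indicator term is handled by the usual proof of the weighted Hardy inequality (Muckenhoupt, 1972). If $Ef^2(X)=1$, then
$$\{E|f|I(Z\le u)\}^2\le E\{Z^{-1/2}I(Z\le u)\}\,E\{f^2Z^{1/2}I(Z\le u)\}\le M\sqrt u\,E\{f^2Z^{1/2}I(Z\le u)\}.$$
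Integration by parts gives $\int_{z\vee\varepsilon}^\infty u^{-5/2}dF\le5\kappa^2z^{-1/2}$. By Fubini's theorem,
$$\int_\varepsilon^b\{E|f|I(Z\le u)\}^2R^{-4}dN\le M\kappa^2,$$
which proves (a).

For (b) and (c), write $H_{jt}=-S(t)^{j-1}g_t+q$. Uniformly in $t$ and $x$,
$$\|q\|_2\le M\tau,\qquad |q|\le M\varepsilon^{-2},\qquad \|q(x,\cdot)\|_2+\|q(\cdot,x)\|_2\le M\sqrt\tau/\varepsilon.\tag{3.11}$$
Indeed, $q$ has three kinds of terms. The integrals against $R^{-2}dN$ are bounded by $M\tau$, and $\tau\le1/\varepsilon$. The integral of $\rho\otimes\rho$ satisfies (3.11) by Minkowski's inequality, (3.3) and $\int_\varepsilon^bu^{-1/2}dF\le\sqrt\tau$. For $\lambda_t\otimes\lambda_t$, use $|\lambda_t|\le M/\varepsilon$ and the bound $E\lambda_t^2\le M\tau$ from (3.9).

(b) Multiply $\hat H_{jb_0}$ by $I(Y'>b_0)$. This increases neither norm. It removes $g_{b_0}(X',X)$, and it removes the term $I(Y'<Y)$ from $\rho(Y,X')$. The contributions of $\rho^0$, of $q$ and of its transpose have $L^2$ norm at most $M\tau$. By (3.2), what remains is the negative of a kernel that dominates $g^*/M$, where
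$$g^*=\Delta I(\varepsilon<Y\le b_0)Y^{-2}I(A'\le Y,\,Y'>b_0).$$
Both norms are monotone on nonnegative kernels.

By (3.4), $\sigma^2\le M\|g^*\|_2^2+b_0^{-2}$. Next let $\varepsilon\le s<b_0$ and $s'=\min(2s,b_0)$. Testing $g^*$ against $\Delta I(s<Y\le s')$ and $I(A'\le s,Y'>b_0)$ gives
$$F(s')-F(s)\le Ms^2\|g^*\|_{\rm op}^2.$$
Summing over $s=2^i\varepsilon<t$, for $t\le b_0$, shows that $\kappa\le M\|g^*\|_{\rm op}+1/b_0$. Thus
$$\sigma\le M(\|\hat H_{jb_0}\|_2+\tau),\qquad \kappa\le M(\|\hat H_{jb_0}\|_{\rm op}+\tau).\tag{3.12}$$
If $\kappa\to\infty$, Lemma 3.1(a) completes the proof of (b).

Suppose instead that $\kappa$ is bounded. Then $\tau\le M$ and $\int_0^bR^{-2}dN<\infty$. By (3.12), it suffices to find a fixed $t$ with $\liminf_k\|\hat H_{jt}\|_{\rm op}>0$. By (3.3), $\hat H_{jt}$ converges in $L^1$ to the kernel $\hat H^0_{jt}$ defined with $\varepsilon=0$. A nonzero integrable kernel has nonzero integral over some rectangle. It is therefore enough to show that some $\hat H^0_{jt}$ is not a.s. zero.

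Assume the contrary. By right-continuity, $t\mapsto\hat H^0_{jt}(X,X')$ a.s. vanishes identically. The event $\{\Delta=1,Y<b\}$ has positive probability, and on it the jump at $t=Y$ is a.s.
$$-S(Y)^{j-1}R^{-2}(Y)\{\rho(Y,X')-(j-1)R(Y)\psi(Y,X')\}.$$
By Fubini's theorem, there is $u\in(0,b)$ such that
$$\rho(u,X')=(j-1)R(u)\psi(u,X')\quad a.s.\tag{3.13}$$

Given $(T',C')$, the variable $A'$ is uniform on $(0,T')$. Also, $T'$ has a continuous law and is independent of $C'$. We can therefore fix values $(t',c')$ such that $t'>u$, $t'-u\notin\{u,c'\}$, $K$ is continuous at $t'-u$, and (3.13) holds for almost every value $a$ of $A'$.

For $a$ near $u$, $\Delta'$ is constant and $Y'>u$. By (3.2), $\rho(u,X')$ has a jump of size $S_A(u)/K(u)$ at $a=u$. In contrast, $\rho(s,X')$ is continuous at $a=u$ for every $s<u$ other than $t'-u$. Dominated convergence shows that $\psi(u,X')$ is continuous at $a=u$. This contradicts (3.13).

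(c) By (3.11), (3.5) and $\tau=o(\ell)$,
$$\frac{\mathcal E(q)}{(m\ell)^3}\le M\frac{m^2\tau^2\varepsilon^{-2}+m^{5/2}\tau^{5/2}\varepsilon^{-1}}{(m\ell)^3}=O(r^{1/6}).$$
For $g_t$, use (3.3) and $m\varepsilon\ge1$ in the first two terms of $\mathcal E$, and Minkowski's inequality in $L^{3/2}$ in the third. This gives
$$\mathcal E(g_t)\le Mm^{5/2}\Big\{\int_\varepsilon^bu^{-9/2}dN+\Big(\int_\varepsilon^bu^{-10/3}dN\Big)^{3/2}\Big\}.$$
Since $m^{5/2}(m\ell)^{-3}=m\varepsilon^{9/2}$, we obtain
$$\mathcal E(g_t)/(m\ell)^3\le M\{\theta_k+(m\varepsilon)^{-1/2}\theta_k^{3/2}\}.$$
Both bounds are summable in $k$. ∎

**Lemma 3.7.** *Let $(X_i)$ and $(X_i')$ be independent i.i.d. sequences, possibly with different laws. Let $h$ be a bounded canonical kernel with singular values $s_1\ge s_2\ge\cdots$. For independent standard normal variables $\zeta_0,\zeta_1,\dots$, put $\Gamma=\zeta_0(\sum_{l\ge1}s_l^2\zeta_l^2)^{1/2}$.*

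*(a) If $f\in C^2(\mathbb R)$, $f''$ is $L$-Lipschitz and $n\le3m$, then*
$$\Big|Ef\Big(\sum_{i,i'\le n}h(X_i,X'_{i'})\Big)-Ef(n\Gamma)\Big|\le ML\,\mathcal E(h).$$

*(b) Put $a_p=\max\{\sqrt p\,\|h\|_2,\ p\|h\|_{\rm op}\}$. Then $\|\Gamma\|_p\le Ma_p$ for $p\ge2$, and $P(|\Gamma|\ge a_p/2)\ge e^{-p}/M$ for $p>0$.*

**Proof of Lemma 3.7.** (a) For centred i.i.d. variables $\xi_i$, Lindeberg's replacement argument gives
$$\Big|Ef\Big(\sum_{i\le n}\xi_i\Big)-Ef\big(\zeta_0\sqrt{nE\xi_1^2}\big)\Big|\le MLnE|\xi_1|^3.$$
Apply this conditionally on $(X'_{i'})$, with $\xi_i=\sum_{i'}h(X_i,X'_{i'})$. Rosenthal's inequality gives
$$E|\xi_1|^3\le M\{nE|h|^3+n^{3/2}E(E[h^2|X])^{3/2}\},$$
so the error is at most $ML\,\mathcal E(h)$.

Let $f_l$ be the right singular functions of $h$. They are centred and orthonormal. The conditionally Gaussian variable just obtained has the law of $\sum_{i'}\xi'_{i'}$, where $\xi'_{i'}=\sqrt n\sum_ls_l\zeta_lf_l(X'_{i'})$. Apply the replacement bound again, now conditionally on $(\zeta_l)_{l\ge1}$. The conditional variance of $\xi_1'$ is $n\sum s_l^2\zeta_l^2$, and
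$$E|\xi_1'|^3\le Mn^{3/2}E(E[h^2|X'])^{3/2}.$$
This proves (a).

(b) Let $W=(\sum s_l^2\zeta_l^2)^{1/2}$. Then $EW^2=\|h\|_2^2$, and $W$ is a Lipschitz function of $(\zeta_l)$ with constant $s_1=\|h\|_{\rm op}$. Gaussian concentration gives $\|W\|_p\le\|h\|_2+M\sqrt p\,s_1$, and the moment bound follows.

The Paley–Zygmund inequality gives $P(W^2\ge\|h\|_2^2/2)\ge1/12$. We also have $W\ge s_1|\zeta_1|$. Combining each of these with $P(|\zeta_0|\ge\sqrt{p/2})\ge e^{-p/2}/M$ proves the lower bound. ∎

**Lemma 3.8.** *Assume (2.4), and let $c>0$. Let $p=p(k)$ satisfy $3\le p\le k$ for large $k$ and $\sum_ke^{-p(k)}<\infty$. Then a.s., for large $k$,*
$$\max_{n\le3m}\sup_{t\le b}\{|U_n(H_{1t})|+(n\bar\lambda_t)^2\}\le Mm(\sigma\sqrt p+\kappa p+c\ell).$$

**Proof of Lemma 3.8.** We treat $h_t$, $v_t$ and $\lambda_t$ in turn.

*The kernel $h_t$.* For $z>0$ let $f(x)=(|x|-z)_+^3$, a convex function. Let $\omega_i$ be independent random signs. With all sums taken over $i,i'\le3m$,
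$$\begin{aligned}
z^3P\Big(\max_{n\le3m}\sup_t|U_n(h_t)|>2z\Big)&\le Ef\big(\sup_t|U_{3m}(h_t)|\big)\\
&\le Ef\Big(4\sup_t\Big|\sum h_t(X_i,X'_{i'})\Big|\Big)\\
&\le Ef\Big(8\sup_t\Big|\sum\omega_ig_t(X_i,X'_{i'})\Big|\Big)\\
&\le2Ef\Big(8\sum\omega_ig_b(X_i,X'_{i'})\Big).
\end{aligned}$$

The first step is Doob's inequality, since $U_n(h_t)$ is a martingale in $n$.

The second is decoupling. The U-statistic equals four times the average, over all subsets $\mathcal I$ of the indices, of the sum over $i\in\mathcal I$, $i'\notin\mathcal I$. Because $h_t$ is canonical, each such sum, as a process in $t$, has the law of a conditional expectation of the full decoupled sum. Jensen's inequality then applies.

The third step is symmetrization, since $h_t=g_t-E[g_t|X']$. The fourth is Lévy's inequality, applied conditionally on the observations after ordering the indices $i$ by $Y_i$.

The kernel $\omega g_b(X,X')$, with first argument $(\omega,X)$, is canonical and has the same norms as $g_b$. Also, $f(x)\le z^3|x/z|^p$ because $p\ge3$. By Lemmas 3.7 and 3.6(a), the probability above is at most
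$$2\{Mm(\sigma\sqrt p+\kappa p)/z\}^p+Mz^{-3}\mathcal E(g_b).$$
Take $z$ to be a sufficiently large fixed multiple of $m(\sigma\sqrt p+\kappa p+c\ell)$. The first term is then at most $2e^{-p}$, and the second is summable by Lemma 3.6(c).

*The kernel $v_t$.* For centred i.i.d. variables and $p\ge2$, the Bernstein and Marcinkiewicz–Zygmund inequalities state that
$$\Big\|\sum_{i\le n}\xi_i\Big\|_p\le M\big(\sqrt{np}\,\|\xi_1\|_2+p\|\xi_1\|_\infty\big),\qquad \Big\|\sum_{i\le n}\xi_i\Big\|_p\le M\sqrt{np}\,\|\xi_1\|_p.$$
For $u>\varepsilon$ and large $k$ we have $p\le mu$. The first inequality then gives
$$\Big\|\sum_{i\le3m}\rho(u,X_i)\Big\|_{2p}\le M\sqrt{mpu},\qquad \Big\|\sum_{i\le3m}\rho^2(u,X_i)\Big\|_p\le Mmu.$$
Hence $\|U_{3m}(\rho(u,\cdot)\otimes\rho(u,\cdot))\|_p\le Mmpu$. Decoupling and two applications of the second inequality give $\|U_{3m}(e(u,\cdot,\cdot))\|_p\le Mmp$. By the inequalities of Doob and Minkowski,
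$$\Big\|\max_{n\le3m}\sup_t|U_n(v_t)|\Big\|_p\le Mmp\tau.$$

*The function $\lambda_t$.* We have
$$\bar\lambda_t=\int_\varepsilon^tR^{-1}d(\bar N-N)-\int_\varepsilon^t\bar\rho R^{-2}dN.$$
The summands of the first term are bounded by $M/\varepsilon$ and have second moments at most $M\tau$. Apply Doob's inequality, symmetrization, Lévy's inequality and Bernstein's inequality to it. For the second term, use the moment bound for $\sum\rho$ and $\int_\varepsilon^bu^{-1/2}dF\le\sqrt\tau$. The result is
$$\Big\|\max_{n\le3m}\sup_t|n\bar\lambda_t|\Big\|_p\le M(\sqrt{mp\tau}+p/\varepsilon).$$
Here $\tau\le2\kappa$, and $(p/\varepsilon)^2\le k^2m\ell r^{1/3}=o(m\ell)$.

A random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. The Borel–Cantelli lemma completes the proof. ∎

**Lemma 3.9.** *Assume (2.4), and let $j\in\{1,2\}$ and $L>0$. Suppose that a.s., for large $k$,*
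$$\max_{m\le n\le3m}\sup_{t\le b}|U_n(H_{jt})|\le Lm\ell.$$
*Then $\sum_ke^{-p_m(ML)}<\infty$.*

**Proof of Lemma 3.9.** Form a second sample sequence by exchanging the index blocks $(m,2m]$ and $(2m,3m]$ for every $m=3^k$. It has the same law as the original, so its U-statistics $U_n^*$ also satisfy the hypothesis. With kernel $H_{jt}$,
$$J_k(t):=\sum_{m<i\le2m<i'\le3m}\hat H_{jt}(X_i,X_{i'})=U_{3m}-U_{2m}-U^*_{2m}+U_m.$$
Hence a.s. $\sup_t|J_k(t)|\le4Lm\ell$ for large $k$.

For any nonrandom $t_k\in[0,b]$, the variables $J_k(t_k)$ are independent. The second Borel–Cantelli lemma gives
$$\sum_kP(|J_k(t_k)|>4Lm\ell)<\infty.$$
Let $\Gamma_k$ be the variable of Lemma 3.7 for the kernel $\hat H_{jt_k}$. Choose a smooth $f$ with
$$I(|x|\ge8Lm\ell)\le f(x)\le I(|x|>4Lm\ell),\qquad |f'''|\le M(Lm\ell)^{-3}.$$
Lemmas 3.7(a) and 3.6(c) yield
$$\sum_kP(|\Gamma_k|\ge8L\ell)<\infty.\tag{3.14}$$

For $p=p_m(c)$ we have $\max\{\sqrt p\,\sigma,p\kappa\}=c\ell$. By Lemma 3.6(b), there is a constant $M_0$, independent of $c$, such that $t_k$ can be chosen with
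$$\max\{\sqrt p\,\|\hat H_{jt_k}\|_2,\ p\|\hat H_{jt_k}\|_{\rm op}\}\ge c\ell/M_0.$$
Take $c=16M_0L$. Lemma 3.7(b) gives $P(|\Gamma_k|\ge8L\ell)\ge e^{-p_m(c)}/M$ for large $k$, and the conclusion follows from (3.14). ∎

## References

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer.

Einmahl, U. and Li, D. (2005). Some results on two-sided LIL behavior. *Ann. Probab.* 33, 1601–1624.

Fan, S., Zhao, W., Wan, A. T. K. and Zhou, Y. (2020). A composite nonparametric product limit approach for estimating the distribution of survival times under length-biased and right-censored data. *Stat. Interface* 13.

Gijbels, I. and Wang, J.-L. (1993). Strong representations of the survival function estimator for truncated and censored data with applications. *J. Multivariate Anal.* 47, 210–229.

Giné, E., Kwapień, S., Latała, R. and Zinn, J. (2001). The LIL for canonical U-statistics of order 2. *Ann. Probab.* 29, 520–557.

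Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser.

Huang, C.-Y. and Qin, J. (2011). Nonparametric estimation for length-biased and right-censored data. *Biometrika* 98, 177–186.

Lo, S.-H. and Singh, K. (1986). The product-limit estimator and the bootstrap: some asymptotic representations. *Probab. Theory Related Fields* 71, 455–465.

Muckenhoupt, B. (1972). Hardy's inequality with weights. *Studia Math.* 44, 31–38.

Shi, J., Chen, X. and Zhou, Y. (2014). The strong representation for the nonparametric estimator of length-biased and right-censored data. arXiv:1409.4642.

Stute, W. (1993). Almost sure representations of the product-limit estimator for truncated data. *Ann. Statist.* 21, 146–156.

Tsai, W.-Y., Jewell, N. P. and Wang, M.-C. (1987). A note on the product-limit estimator under right censoring and left truncation. *Biometrika* 74, 883–886.

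Zhou, Y. and Yip, P. S. F. (1999). A strong representation of the product-limit estimator for left truncated and right censored data. *J. Multivariate Anal.* 69, 261–280.
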